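# Superlinear Convergence of Quasi-Gauss-Newton Methods with a Fixed Levenberg–Marquardt Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quasi-Gauss-Newton methods are studied when a fixed shift $\lambda M$, with $M$ positive definite, is added to the normal matrix. If Broyden's update (scaled by $M$) or the weighted update of Kim and Tewarson is written in terms of the new residual, convergence is Q-superlinear although the shift is never reduced. The assumptions are a Lipschitz Jacobian whose value $J$ at the root is nonsingular, positive definiteness of $J^\top J-4\lambda M$, and a start near the root and near an explicit matrix. For small shifts, the Jacobian itself is such a start. The constant 4 is sharp. For Broyden's update with $M=I$ and $\lambda\ne0$, the worst relative error after $k$ steps is $e^{-\Theta(k\log k)}$ on every linear system for which $J^\top J$ is not a multiple of $I$.

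## 1. INTRODUCTION

We consider the computation of a solution $x^*$ of

$$f(x)=0,\qquad f:R^n\to R^n. \tag{1}$$

The Quasi-Gauss-Newton methods of Wang and Tewarson [1] and Kim and Tewarson [2] keep an approximation $B$ to the Jacobian and obtain the step from $B^\top Bs=-B^\top f(x)$. The $LDL^\top$ factors of $B^\top B$ are carried from one iteration to the next by an update and a downdate [3], in $O(n^2)$ operations.

The usual protection against a nearly singular normal matrix is the Levenberg–Marquardt shift [4,5],

$$\left(B^\top B+\lambda M\right)s=-B^\top f(x), \tag{2}$$

where $M$ is symmetric positive definite. A fixed shift suits these methods, since it is added once, before the first factorization. Changing $\lambda$ is a modification of full rank and calls for new factors.

A fixed shift, however, is expected to spoil the rate. With the exact Jacobian $J$ of a linear system, each step multiplies the error by $(J^\top J+\lambda M)^{-1}\lambda M$. The fast local convergence results for the Levenberg–Marquardt method accordingly let $\lambda$ tend to zero [6,7]. We ask whether a Quasi-Gauss-Newton method must do the same, and show that it need not.

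### Two Forms of the Update

Let $\bar f=f(x+s)$, $y=\bar f-f(x)$ and $t=-B^\top f(x)$. In [2], the update is written both in *secant form*,

$$\bar B=B+(y-Bs)z^\top, \tag{3}$$

and in *residual form*,

$$\bar B=B+\bar fz^\top. \tag{4}$$

The two agree without a shift, because then $Bs=-f(x)$. With a shift they differ. We use (4) with

$$z=\frac{Ms}{s^\top Ms}\quad\text{(Method I)},\qquad z=\frac{t}{t^\top s}\quad\text{(Method II)}. \tag{5}$$

For $M=I$, these are Broyden's vector [8] and the weighted vector of [2], the two ends of the convex combination proposed there.

Form (3) tries to learn $J=f'(x^*)$. For $\lambda>0$ and $M=I$, it cannot converge superlinearly with $B$ and $B^{-1}$ bounded, unless it terminates (Theorem 2.3). Form (4) aims at a different matrix, one for which the *shifted* step is the Newton step. Suppose that $J$ is nonsingular, that $f'$ is Lipschitz at $x^*$, and that

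$$4\lambda M\prec J^\top J, \tag{6}$$

where $\prec$ is the positive definite ordering. That matrix is then

$$B_*=\tfrac12J\left[I+\left(I-4\lambda(J^\top J)^{-1}M\right)^{1/2}\right]. \tag{7}$$

We prove that both methods converge Q-superlinearly from all starts near $(x^*,B_*)$ (Theorems 3.3 and 3.6). For $\lambda\neq0$, Method II also tolerates errors of small total size in the stored normal matrix, and it extends to overdetermined systems with zero residual. Condition (6) cannot be relaxed (Theorem 3.7). Theorem 3.8 gives a lower bound for the rate of Method I.

### Earlier Work

For $\lambda=0$, the superlinear convergence of Broyden's method is due to Broyden, Dennis and Moré [9], whose summation argument we adapt. Explicit bounds of the form $(\Gamma/k)^{k/2}$ are given in [10], and Gay [11] proved termination within $2n$ steps on linear systems.

The distance to the Jacobian, on which [9] rests, need not decrease under (2) and (4). We replace it by potentials containing a log-determinant. Functions of this kind were used for the BFGS update by Byrd and Nocedal [12].

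A simpler relative of our iteration combines (4) with a fixed step length $\alpha$. It is Broyden's method for $B/\alpha$ with the update relaxed by $1/\alpha$, a type studied in [13]. Broyden's update has been tested inside Levenberg–Marquardt codes in [14], and randomized approximation of the normal matrix itself is studied in [15]. We know of no earlier proof of superlinear convergence for a rank-one method with a fixed nonzero shift.

Our convergence results are local. They do not cover the particular convex weight of [2], and they do not use the convergence theorems of that paper.

## 2. SHIFTED QUASI-GAUSS-NEWTON METHODS

In this section, we state the algorithm and identify the matrix at which it aims. Throughout, $\|\cdot\|$ is the $l_2$ norm and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. We assume that $J$ is nonsingular and that $\|f'(x)-J\|\le\gamma\|x-x^*\|$ near $x^*$. We write $f_k=f(x_k)$ and $e_k=x_k-x^*$. The number $\lambda$ may have either sign.

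**ALGORITHM 2.1.**

> Given $x_0$, $B_0$, $\lambda$, $M$, factor $A_0:=B_0^\top B_0+\lambda M$ and set $t_0:=-B_0^\top f_0$.
>
> Do for $k=0,1,\dots$, until $f_k=0$:
>
> 1. Solve $A_ks_k=t_k$ and set $x_{k+1}:=x_k+s_k$.
> 2. Get $z_k$ from (5) and set $B_{k+1}:=B_k+f_{k+1}z_k^\top$.
> 3. Set $t_{k+1}:=-B_{k+1}^\top f_{k+1}$ and $a_k:=-t_{k+1}-\frac12\|f_{k+1}\|^2z_k$.
> 4. Get the factors of $A_{k+1}:=A_k+\frac12(a_k+z_k)(a_k+z_k)^\top-\frac12(a_k-z_k)(a_k-z_k)^\top$ by [3].

Step 4 is the rank-two formula of [2, Lemma 2.3]. An iteration takes one function value and $O(n^2)$ operations.

**LEMMA 2.2.** *We have $A_k=B_k^\top B_k+\lambda M$. If $\lambda>0$, then both modifications in Step 4 produce matrices $\succeq\lambda M$, and*

$$4\lambda\,s_k^\top Ms_k\le\|f_k\|^2. \tag{8}$$

PROOF. Expanding $B_k^\top B_k$ with $B_k=B_{k+1}-f_{k+1}z_k^\top$ gives

$$B_{k+1}^\top B_{k+1}-B_k^\top B_k=a_kz_k^\top+z_ka_k^\top=A_{k+1}-A_k.$$

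The first two claims follow. By (2), $\lambda s^\top Ms=-f^\top Bs-\|Bs\|^2\le\|f\|^2/4$. ∎

We first dispose of the secant form.

**THEOREM 2.3.** *Let $\lambda>0$ and $M=I$. Let the steps be given by (2) and the matrices by (3), with*

$$z_k=(1-\mu_k)\frac{s_k}{s_k^\top s_k}+\mu_k\frac{t_k}{t_k^\top s_k},\qquad 0\le\mu_k\le1.$$

*If $B_k$ and $B_k^{-1}$ are bounded and no $f_k$ vanishes, then $\|f_{k+1}\|/\|f_k\|$ does not tend to zero.*

PROOF. By (2), $f+Bs=-\lambda B^{-\top}s$. Hence

$$\frac{\det\bar B}{\det B}=1+z^\top B^{-1}\bar f+\lambda z^\top(B^\top B)^{-1}s.$$

Let $\beta=\sup\|B_k\|$. Since $t=(B^\top B+\lambda I)s$,

$$\frac{s^\top(B^\top B)^{-1}s}{s^\top s}\ge\frac1{\beta^2},\qquad \frac{t^\top(B^\top B)^{-1}s}{t^\top s}\ge\frac{1+\lambda/\beta^2}{\beta^2+\lambda}=\frac1{\beta^2}.$$

Also $\|z_k\|=O(1/\|f_k\|)$. If $\|f_{k+1}\|/\|f_k\|\to0$, the quotient of determinants eventually exceeds $1+\lambda/(2\beta^2)$. This contradicts the boundedness of $B_k$. ∎

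### The Target Matrix

Both methods are invariant under the change of variables

$$x\to J(x-x^*),\qquad B\to BJ^{-1},\qquad M\to J^{-\top}MJ^{-1}.$$

In these *normalized variables*, $x^*=0$, $J=I$ and $f(x)=x+O(\|x\|^2)$.

Write $p=(\lambda,M)$. Condition (6) becomes $4\lambda M\prec I$, and $B_*$ becomes

$$C=C(p)=\tfrac12\left[I+(I-4\lambda M)^{1/2}\right].$$

This matrix is symmetric, commutes with $M$, depends smoothly on $p$, and satisfies $C\succ\frac12I$. Therefore

$$C^2+\lambda M=C,\qquad q:=|\lambda|\,\left\|M^{1/2}C^{-1}\right\|^2=\left\|C^{-1}-I\right\|<1. \tag{9}$$

Let $x'$ and $B'$ denote the result of one iteration from $(x,B)$, $x\neq 0$, for the linear function $f(x)=x$. Thus

$$H=(B^\top B+\lambda M)^{-1}B^\top,\qquad s=-Hx,\qquad x'=(I-H)x,\qquad B'=B+x'z^\top. \tag{10}$$

By (9), $H=I$ at $B=C$, so the shifted step is the Newton step there.

Fix a parameter $p_*$ satisfying (6). For $(B,p)$ near $(C(p_*),p_*)$, we have $\|z\|=O(1/\|x\|)$. Hence, uniformly in $x$,

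$$\frac{\|x'\|}{\|x\|}+\|B'-B\|=O\left(\|B-C(p)\|\right). \tag{11}$$

## 3. CONVERGENCE ANALYSIS

In this section, we prove convergence for the two methods and then examine the threshold and the rate. Our aim is the estimate

$$\sum_k\frac{\|e_{k+1}\|^2}{\|e_k\|^2}\le\Gamma, \tag{12}$$

where the sum runs over the steps taken. It implies Q-superlinear convergence. By the arithmetic-geometric mean inequality, it also gives

$$\|e_k\|\le(\Gamma/k)^{k/2}\|e_0\|.$$

A linear change of variables only alters $\Gamma$, so we use normalized variables unless stated otherwise.

To cover perturbations, we allow iteration $k$ to use a parameter $p_k=(\lambda_k,M_k)$ in (2) and (5). Algorithm 2.1 is the case of constant $p_k$. The following lemma passes from the linear step (10) to the nonlinear iteration, for either method.

**LEMMA 3.1.** *Let $\mathcal B$ and $\mathcal P$ be compact sets of matrices and of parameters. Assume that on $\mathcal B\times\mathcal P$ the matrix $B$ is nonsingular, $M$ and $B^\top B+\lambda M$ are positive definite, and $\Psi\ge0$ is a Lipschitz function. Let $a,d,\ell>0$ and $0<\theta<1$. Suppose that whenever $\Psi(B,p)\le\ell$ and $x\ne0$, the set $\mathcal B$ contains the ball of radius $d$ about $B'$, and*

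$$\|x'\|\le\theta\|x\|,\qquad \Psi(B',p)\le\Psi(B,p)-a\frac{\|x'\|^2}{\|x\|^2}. \tag{13}$$

*Then for each $\ell_0<\ell$ there are $\epsilon,\Gamma>0$ such that the iteration is well defined and satisfies (12), provided that*

$$B_0\in\mathcal B,\qquad p_k\in\mathcal P,\qquad \Psi(B_0,p_0)\le\ell_0,\qquad \|x_0\|+\sum_k\|p_{k+1}-p_k\|\le\epsilon.$$

PROOF. Let $x_k'$ and $B_k'$ be given by (10) from $(x_k,B_k,p_k)$. All constants below are uniform on $\mathcal B\times\mathcal P$.

The vectors $t_k$, $s_k$, $x_{k+1}$ and $f_{k+1}$ differ from their linear counterparts by $O(\|x_k\|^2)$. The denominators $s^\top Ms$ and $t^\top s=s^\top(B^\top B+\lambda M)s$ are at least a constant times $\|x_k\|^2$. Thus $z_k=O(1/\|x_k\|)$, and $z_k$ differs from its linear counterpart by $O(1)$. Consequently,

$$x_{k+1}=x_k'+O(\|x_k\|^2),\qquad B_{k+1}=B_k'+O(\|x_k\|). \tag{14}$$

Put $\Psi_k=\Psi(B_k,p_k)$ and $\theta_1=(1+\theta)/2$. We show by induction that $B_k\in\mathcal B$, $\Psi_k\le\ell$ and $\|x_k\|\le\theta_1^k\epsilon$.

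For small $\epsilon$, (13) and (14) give $B_{k+1}\in\mathcal B$ and $\|x_{k+1}\|\le\theta_1\|x_k\|$. They also give, for a constant $\kappa$,

$$\Psi_{k+1}\le\Psi_k-a\frac{\|x_k'\|^2}{\|x_k\|^2}+\kappa\left(\|x_k\|+\|p_{k+1}-p_k\|\right).$$

Summing,

$$\Psi_{k+1}+a\sum_{j=0}^k\frac{\|x_j'\|^2}{\|x_j\|^2}\le\ell_0+\kappa\epsilon\left(\frac1{1-\theta_1}+1\right)\le\ell$$

for small $\epsilon$. This completes the induction. Since $\Psi\ge0$, the last inequality and (14) give (12). ∎

### Convergence with Broyden's Update

**THEOREM 3.2. (DESCENT FOR METHOD I).** *Let $p_*$ satisfy (6), and define*

$$\Phi_1(B,p)=\tfrac12\left\|(B-I)M^{-1/2}\right\|_F^2+\lambda\log|\det B|.$$

*In a neighborhood of $(C(p_*),p_*)$, the following hold.*

(i) *$\Phi_1$ is smooth, and $B=C(p)$ is a stationary point of $\Phi_1(\cdot,p)$.*

(ii) *The Hessian at that point is positive definite.*

(iii) *For some $a>0$ and all $x\neq0$, Method I gives $\Phi_1(B',p)\le\Phi_1(B,p)-a\|x'\|^2/\|x\|^2$.*

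PROOF. Since $H^{-1}=B+\lambda B^{-\top}M$,

$$\nabla\Phi_1=(B-I)M^{-1}+\lambda B^{-\top}=(H^{-1}-I)M^{-1}.$$

This proves (i).

Put $Y=XM^{-1/2}$ and $R=M^{1/2}B^{-1}$. The Hessian in the direction $X$ is

$$\|Y\|_F^2-\lambda\operatorname{tr}(B^{-1}XB^{-1}X)=\|Y\|_F^2-\lambda\operatorname{tr}(RYRY). \tag{15}$$

The last term is at most $|\lambda|\,\|R\|^2\|Y\|_F^2$ in absolute value. By (9), $|\lambda|\,\|R\|^2\le q_1<1$ in a neighborhood of $(C(p_*),p_*)$. This proves (ii).

Now take $X=B'-B=x's^\top M/(s^\top Ms)$. From (10), $x'=-(H^{-1}-I)s=-(\nabla\Phi_1)Ms$. Therefore

$$\langle\nabla\Phi_1,X\rangle=-\frac{\|x'\|^2}{s^\top Ms}=-\|Y\|_F^2.$$

By (11), the segment from $B$ to $B'$ lies in the neighborhood just chosen if $(B,p)$ lies in a smaller one. Taylor's theorem gives

$$\Phi_1(B',p)\le\Phi_1(B,p)-\frac{1-q_1}{2}\,\frac{\|x'\|^2}{s^\top Ms}. \tag{16}$$

Since $\|s\|=O(\|x\|)$, (iii) follows. ∎

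**THEOREM 3.3. (SUPERLINEAR CONVERGENCE).** *Let $p_*$ satisfy (6), and let $B_*$ be given by (7) for $p_*$. There are $\epsilon,\Gamma>0$ such that Method I is well defined and satisfies (12) whenever*

$$\|e_0\|+\|B_0-B_*\|+\|p_0-p_*\|+\sum_k\|p_{k+1}-p_k\|\le\epsilon.$$

*In particular, Algorithm 2.1 with the fixed shift $p_*$ converges locally and Q-superlinearly.*

PROOF. Put $\Psi(B,p)=\Phi_1(B,p)-\Phi_1(C(p),p)$. By (i) and (ii), $\Psi\ge a_1\|B-C(p)\|^2$ near $(C(p_*),p_*)$, with $a_1>0$.

Let $\mathcal B$ be a closed ball of radius $r$ about $C(p_*)$, and let $\mathcal P$ be a closed ball about $p_*$. Choose them so small that this bound, (iii), (11), and the nonsingularity and definiteness conditions of Lemma 3.1 hold on $\mathcal B\times\mathcal P$. Shrink $\mathcal P$ so that $\|C(p)-C(p_*)\|\le r/4$ on it.

By (11), there is an $\ell>0$ such that $\Psi\le\ell$ implies

$$\|x'\|\le\|x\|/2,\qquad \|B'-C(p)\|\le r/4.$$

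Lemma 3.1 applies with $\theta=1/2$, $d=r/2$ and $\ell_0=\ell/2$. Finally, $\Psi(B_0,p_0)\le\ell_0$ for small $\epsilon$, because $\Psi(C(p_*),p_*)=0$. ∎

For $x_0$ near $x^*$, a suitable $B_0$ is obtained by putting $f'(x_0)$ in place of $J$ in (7). For small shifts this is unnecessary. Indeed, at $\lambda_*=0$ we have $B_*=J$, so the theorem allows $B_0=f'(x_0)$ for all sufficiently small fixed $\lambda$. For $M=I$, we can give an explicit range.

**COROLLARY 3.4.** *In the original variables, let $M=I$ and*

$$0<\lambda\le\frac1{8\,\|J^{-1}\|\,\|J^{-1}\|_F}.$$

*Then Method I satisfies (12) whenever $x_0$ and $B_0$ are close enough to $x^*$ and $J$.*

PROOF. In the original variables, up to a constant,

$$\Phi_1=\tfrac12\|B-J\|_F^2+\lambda\log|\det B|,\qquad G:=\nabla\Phi_1=B+\lambda B^{-\top}-J. \tag{17}$$

The Hessian differs from the identity by at most $|\lambda|\,\|B^{-1}\|^2$. In the linear step, the old residual is $-(J+G)s$ and the new one is $-Gs$. Moreover, $B'=B-GP$ with $P=ss^\top/(s^\top s)$.

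Scale so that $\|J^{-1}\|=1$. Then $\lambda\le\lambda\|J^{-1}\|_F\le1/8$. Each singular value $\sigma$ of $J$ corresponds to the singular value $\frac12(\sigma+\sqrt{\sigma^2-4\lambda})\ge0.85\sigma$ of $B_*$. Hence

$$\|J-B_*\|_F=\lambda\|B_*^{-1}\|_F<0.15.$$

Put $Z=B-B_*$, and let $\mathcal B$ be the ball $\|Z\|_F\le0.25$. On $\mathcal B$ we have $\lambda\|B^{-1}\|^2\le0.125/0.6^2<0.35$. With $\Psi=\Phi_1-\Phi_1(B_*)$, it follows that

$$0.325\|Z\|_F^2\le\Psi\le0.675\|Z\|_F^2,\qquad \|G-Z\|_F\le0.35\|Z\|_F.$$

Take $\ell=0.325(0.22)^2$ and $\ell_0=0.0155$, so that $\Psi(J)<\ell_0<\ell$.

If $\Psi\le\ell$, then $\|Z\|_F\le0.22$ and $\|G\|<0.3$. The residual therefore contracts by a factor of at most $3/7$. Also,

$$\|B'-B_*\|_F=\|Z(I-P)+(Z-G)P\|_F\le0.22\sqrt{1+0.35^2}<0.24.$$

Thus (16) holds with $q_1=0.35$, and Lemma 3.1 applies with $\mathcal P$ a single point. ∎

### Convergence with the Weighted Update

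Method II needs a different potential, which is most easily written in terms of $K=B^{-1}$.

**THEOREM 3.5. (DESCENT FOR METHOD II).** *Let $p_*$ satisfy (6). Statements (i)–(iii) of Theorem 3.2 hold for Method II and the function*

$$\Phi_2=\frac1{2\lambda}\log\det\left(I+\lambda K^\top MK\right)-\operatorname{tr}(MK),$$

*extended by continuity to $\lambda=0$.*

PROOF. The first term equals

$$\frac12\int_0^1\operatorname{tr}\left[K^\top MK\left(I+\nu\lambda K^\top MK\right)^{-1}\right]d\nu,$$

so $\Phi_2$ is smooth, also at $\lambda=0$. Inversion is a local diffeomorphism, and we may use $K$ as the variable.

Put $W=(I+\lambda K^\top MK)^{-1}$. Then $H=KW$, and

$$\nabla_K\Phi_2=MKW-M=M(H-I).$$

This proves (i).

At $K=C^{-1}$, (9) gives $W=C$ and $\lambda C^{-1}M=I-C$. The derivative of $H$ in the direction $X$ is therefore

$$XC-\lambda\left(X^\top MC^{-1}+C^{-1}MX\right)C=CXC-\lambda X^\top M.$$

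Put $Y=(MC)^{1/2}XC^{1/2}$ and $R=M^{1/2}C^{-1}$. The Hessian in the direction $X$ is

$$\operatorname{tr}(X^\top MCXC)-\lambda\operatorname{tr}(MXMX)=\|Y\|_F^2-\lambda\operatorname{tr}(RYRY).$$

By (9), it lies between $(1-q)\|Y\|_F^2$ and $(1+q)\|Y\|_F^2$. This proves (ii).

For (iii), note that $t=-B^\top x$ and $t^\top s=x^\top Wx$. Hence

$$B'=\left(I-\frac{x'x^\top}{x^\top Wx}\right)B.$$

The Sherman–Morrison formula gives

$$X:=(B')^{-1}-K=\frac{Kx'x^\top}{\tau},\qquad \tau=x^\top Wx-x^\top x'.$$

For this $X$, and with $(H-I)x=-x'$,

$$\langle\nabla_K\Phi_2,X\rangle=-\frac{x'^\top MKx'}{\tau},\qquad \|Y\|_F^2=\frac{\left(x'^\top K^\top MCKx'\right)\left(x^\top Cx\right)}{\tau^2}.$$

Let $(B,p)\to(C(p_*),p_*)$. Uniformly in $x$, we have $X\to0$ and $\tau/(x^\top Cx)\to1$. Both $MK$ and $K^\top MCK$ tend to the positive definite matrix $M_*C(p_*)^{-1}$. It follows that

$$\langle\nabla_K\Phi_2,X\rangle=-(1+o(1))\|Y\|_F^2,$$

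and that $\|Y\|_F$ is bounded below by a constant times $\|x'\|/\|x\|$. By Taylor's theorem, the step decreases $\Phi_2$ by at least $\left(\frac{1-q}2-o(1)\right)\|Y\|_F^2$. This proves (iii). ∎

**THEOREM 3.6. (SUPERLINEAR CONVERGENCE).** *Theorem 3.3 holds for Method II. If $\lambda_*\ne0$, it also holds for Method II applied to $f:R^n\to R^m$, $m>n$, provided that $f(x^*)=0$ and $J$ has full column rank.*

PROOF. The proof of Theorem 3.3 uses only (i)–(iii), so the first statement follows from Theorem 3.5.

For $m>n$, change the variables linearly and transform $f$ orthogonally so that

$$J=\begin{pmatrix}I\\0\end{pmatrix},\qquad B_*=\begin{pmatrix}C\\0\end{pmatrix},\qquad B_k=\begin{pmatrix}U_k\\N_k\end{pmatrix}.$$

The last $m-n$ components of $f(x)$ are $O(\|x\|^2)$. While $N_k$ is bounded,

$$t_k=-U_k^\top x_k+O(\|x_k\|^2),\qquad B_k^\top B_k+\lambda_kM_k=U_k^\top U_k+\lambda_k\tilde M_k,$$

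where $\tilde M_k=M_k+N_k^\top N_k/\lambda_k$.

The vector $z_k$ of Method II does not involve $M_k$ explicitly. Hence (14) holds for $U_k$ with the parameter $(\lambda_k,\tilde M_k)$, and $N_{k+1}=N_k+O(\|x_k\|)$.

Add the hypothesis $\|N_k\|=O(\|N_0\|+\sum_{j<k}\|x_j\|)$ to the induction in Lemma 3.1. For small $\epsilon$, it keeps $(\lambda_k,\tilde M_k)$ in $\mathcal P$. The change in this parameter is $O(\|x_k\|+\|p_{k+1}-p_k\|)$, which is the error term already present there. The induction therefore proceeds as before. ∎

Method II does not refer to $M$ after the first factorization. If $\lambda\ne0$, symmetric errors committed in Step 4 can thus be regarded as changes in $M_k$. When their total size is small enough, they do not destroy superlinear convergence, even though they are never removed from the factors.

### Comparison of the Convergence Rates

We return to the original variables. We first show that (6) is the exact threshold.

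**THEOREM 3.7.** *Let $f(x)=J(x-x^*)$ and $\lambda>0$. Let $\delta$ be the largest eigenvalue of $\lambda(J^\top J)^{-1}M$, and let $e_0$ be a corresponding eigenvector of any length. The following hold for both methods.*

(a) *If $\delta>1/4$, no matrix $B$ makes (2) the Newton step for all $x$. From $B_0=J$, every step that is taken satisfies*

$$\|e_{k+1}\|\ge\left(1-\frac1{2\sqrt\delta}\right)\|e_k\|.$$

(b) *If $\delta=1/4$, there are matrices $B_0$ arbitrarily close to $B_*$ for which the method reaches $s_k=0$ with $f_k\ne0$.*

PROOF. If $s=-J^{-1}f$ for all $f$, then (8) gives $4\lambda M\preceq J^\top J$. This is the first claim.

In normalized variables, $x_0$ is a multiple of a unit vector $v$ with $\lambda Mv=\delta v$. Suppose that $x$ is parallel to $v$ and that $Bv=B^\top v=bv$ with $b\ne0$. Then $s$, $t$ and $z$ are parallel to $v$. The step preserves this structure, with

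$$x'=\left(1-\frac b{b^2+\delta}\right)x,\qquad b'=1-\frac\delta b. \tag{18}$$

Since $b/(b^2+\delta)\le1/(2\sqrt\delta)$, (a) follows.

For (b), take $B_0=C+(b-\frac12)vv^\top$ with $b=j/(2j+2)$ and $j$ large. Each step lowers $j$ by one and multiplies $x$ by a nonzero factor. After $j$ steps, $b=0$ and so $s=0$. ∎

Below the threshold, the shift still has a price. Without it, Broyden's method terminates on linear systems [11]. With it, the bound $(\Gamma/k)^{k/2}$ is of the right form.

**THEOREM 3.8.** *Let $f(x)=J(x-x^*)$, where $J^\top J$ is not a multiple of $I$. Let $M=I$, and let $\lambda\ne0$ satisfy (6). For every neighborhood $\mathcal N$ of $B_*$ there is a $c>0$ with the following property. For each $k\ge1$, there are $B_0\in\mathcal N$ and $x_0\neq x^*$, arbitrarily close to $x^*$, for which Method I gives*

$$\|e_k\|\ge(c/k)^k\|e_0\|.$$

PROOF. We construct the iteration backwards, near a matrix at which the backward map acts as a reflection.

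Write $\hat B=B+\lambda B^{-\top}$, so that (2) reads $\hat Bs=-f$. With $G$ as in (17), define

$$S(B)=B^\top(J-B)=\lambda I-B^\top G(B).$$

Then $S(B_*)=\lambda I$. By Theorem 3.2(ii), the derivative of $G$ at $B_*$ is invertible. Hence $S$ is a diffeomorphism near $B_*$.

*Choice of a base point.* The singular values of $B_*$ are a strictly increasing function of those of $J$. We can therefore choose a unit vector $u$ that is not an eigenvector of $B_*^\top B_*$. For $l$ with $l^\top u=1$ and small $\eta\geq0$, put

$$B=S^{-1}\left(\lambda I+\eta(I-ul^\top)\right),\qquad \chi=\frac{l^\top B^\top Ju}{\lambda\,u^\top B^{-1}Ju}.$$

At $\eta=0$ we have $B=B_*$, and (9) gives

$$u^\top B_*^{-1}Ju=1+\lambda\|B_*^{-\top}u\|^2\ge1-q>0.$$

Moreover, $B_*^\top Ju=(B_*^\top B_*+\lambda I)u$ is not parallel to $u$. Thus, at $\eta=0$, $\chi$ is a nonconstant affine function of $l$. Take a segment of vectors $l$ on which it runs from $-2$ to $0$. For small $\eta>0$, the intermediate value theorem gives an $l$ on this segment with $\chi=-1$.

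Call the resulting matrix $B^\circ$. For small $\eta$, it lies in the interior of $\mathcal N$, and both $B^\circ$ and $\hat B^\circ$ are nonsingular. The number $\lambda$ is a simple eigenvalue of $S(B^\circ)$, with right and left eigenvectors $u$ and $l$. In particular,

$$(J-B^\circ)u=\lambda(B^\circ)^{-\top}u,\qquad \hat B^\circ u=Ju.$$

*The backward map.* For $B$ near $B^\circ$, let $\xi(B)$ and $u(B)$ be the smooth continuations of this eigenvalue and its unit right eigenvector. For $(B,w)$ near $\omega^\circ=(B^\circ,u)$, define

$$v=\hat Bw,\qquad \rho=\frac{\lambda-\xi(B)}{\xi(B)\,u(B)^\top B^{-1}v},\qquad T(B,w)=\left(B+\rho\,v\,u(B)^\top,\ u(B)\right).$$

Let $(B_-,w_-)=T(B,w)$. Since $1+\rho\,v^\top B^{-\top}w_-=\lambda/\xi$, the Sherman–Morrison formula gives

$$\lambda B_-^{-\top}w_-=\xi B^{-\top}w_-=(J-B)w_-.$$

Therefore $(\hat B_--J)w_-=\rho v$.

Suppose that Method I has the matrix $B_-$ and takes the step $\alpha w_-$, with $\alpha\ne0$. The new residual is $-\alpha\rho v$, and the new matrix is $B_--\rho vw_-^\top=B$. The next step is $\alpha\rho w$. Thus $T$ reverses one iteration, and for unit $w$ the ratio of the two step lengths is $|\rho|$.

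*Linearization.* The point $\omega^\circ$ is fixed by $T$, and the derivative of $T$ there is

$$\mathcal L(X,y)=\left(X+d\xi(X)\,V,\ du(X)\right),\qquad V=-\frac{Juu^\top}{\lambda\,u^\top(B^\circ)^{-1}Ju}.$$

The derivative of the simple eigenvalue is

$$d\xi(X)=l^\top\left[X^\top(J-B^\circ)-(B^\circ)^\top X\right]u.$$

Substitution gives $d\xi(V)=-1+\chi=-2$. The map $X\mapsto X+d\xi(X)V$ therefore fixes $\ker d\xi$ and sends $V$ to $-V$. In particular, the powers of $\mathcal L$ are bounded.

Let $h=c_0/k$ and $\omega_j=T^j\left(\omega^\circ+h(V,0)\right)$. Put $d_j=\omega_j-\omega^\circ$, so that

$$d_{j+1}=\mathcal Ld_j+O(\|d_j\|^2).$$

For $c_0$ small and independent of $k$, induction gives

$$\|d_j\|=O(h),\qquad \|d_j-\mathcal L^jd_0\|=O(jh^2)=O(c_0h),\qquad 0\le j\le k.$$

The first component of $\mathcal L^jd_0$ is $(-1)^jhV$. Hence, at $\omega_j$,

$$\xi-\lambda=-2(-1)^jh+O(c_0h).$$

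For small $c_0$, it follows that $|\rho|\ge c_1h$ at all these points, with $c_1>0$, and that all their matrices lie in $\mathcal N$.

Write $\omega_k=(B_0,w)$, and start Method I with $B_0$ and $e_0=-\alpha J^{-1}\hat B_0w$, for any $\alpha\ne0$. It runs through $\omega_k,\dots,\omega_0$, with $\|s_{j+1}\|\ge c_1h\|s_j\|$. The norms of $s_j$ and $e_j=-J^{-1}\hat B_js_j$ are uniformly comparable. Therefore $\|e_{j+1}\|\ge(c/k)\|e_j\|$ for $0\le j<k$. ∎

Under the assumptions of Theorem 3.8, the worst value of $\|e_k\|/\|e_0\|$ over a small neighborhood of $(x^*,B_*)$ thus lies between $(c/k)^k$ and $(\Gamma/k)^{k/2}$. We have not determined the exact exponent.

### A Numerical Example

Let $n=1$, $f(x)=x$, $M=1$, $\lambda=2/9$ and $x_0=B_0=1$. The secant form keeps $B_k=1$ and gives $x_k=(2/11)^k$. For the residual form, the two methods coincide, and (18) can be solved exactly. With $w=2^{k+1}$,

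$$B_k=\frac{2w-1}{3(w-1)}\to\frac23=B_*,\qquad \frac{x_{k+1}}{x_k}=\frac{w}{6w^2-8w+3}.$$

Table 1 lists values of these formulas. Both rows use the same shift at every step.

**Table 1. Errors with the fixed shift $\lambda=2/9$.**

| $k$ | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Secant form (3) | $1.8\times10^{-1}$ | $3.3\times10^{-2}$ | $1.1\times10^{-3}$ | $3.6\times10^{-5}$ | $1.2\times10^{-6}$ |
| Residual form (4) | $1.8\times10^{-1}$ | $1.1\times10^{-2}$ | $3.0\times10^{-6}$ | $4.4\times10^{-11}$ | $3.8\times10^{-17}$ |
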